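# Running Time versus Sample Size in Single-Spiked Sparse PCA: What a Large Coordinate Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Xian and Ying (2025) estimate a $k$-sparse spike $v\in\mathbb R^p$ from $n\asymp k\log p$ Gaussian samples in time $O(np+nk^2)$, provided the signal strength satisfies $\lambda=\Omega(1/\|v\|_\infty)$. We ask how far this running time can be reduced, given random access to the data, and how it depends on $\|v\|_\infty$. Let $p^\delta\le k\le p^{1/2-\delta}$, $1\le\lambda\le k^{1-\delta}$, $k^{-1/2}\le a\le1/2$, $\beta=\min\{1,\lambda a^2\}$, and $Ck\log p/(\lambda\beta)\le n\le p^2$. We prove, with no hardness conjecture, that estimating every spike with $\|v\|_\infty\ge a$ to constant error requires reading

$$\Omega\left(\frac{pk}{\lambda\log(n\lambda/k)}+\frac{pk}{\lambda^2}\log\frac{\log(n\lambda/k)}{\log(n\lambda\beta/k)}\right)$$

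entries of the data matrix. We give an algorithm whose total running time matches this bound if $a\ge k^{-1/5}$, if $a=k^{-1/2}$, if $n\ge k^{2+\delta}$, or if the position of a largest entry is known. For constant $\lambda$, the optimal time is therefore $\Theta(pk/\log\log p)$ when $a$ is constant and $n\asymp k\log p$. It is $\Theta(pk\log\log p)$ for arbitrary spikes when $n\asymp k^2\log p$. When $n\ge k^{2+\delta}$, the fastest rate is attainable exactly when $\lambda=\Omega(\log(1/a))$.

## 1. Introduction

Sparse principal component analysis looks for a direction of large variance that involves few variables. Its standard test case is the single-spiked covariance model, in which one observes

$$x_i=\sqrt\lambda\,g_iv+\xi_i,\qquad i=1,\dots,n.\tag{1}$$

Here $v\in\mathbb R^p$ is a $k$-sparse unit vector, and the variables $g_i\sim\mathcal N(0,1)$ and $\xi_i\sim\mathcal N(0,I_p)$ are independent.

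For constant $\lambda$, order $k\log p$ samples are necessary and sufficient to estimate $v$ (Vu & Lei, 2013). Planted clique reductions indicate that efficient algorithms need about $k^2$ samples when $k\le\sqrt p$ (Berthet & Rigollet, 2013; Brennan & Bresler, 2019). Diagonal thresholding (Johnstone & Lu, 2009) uses $O(k^2\log p)$ samples and $O(pk^2\log p)$ time.

Cai, Xian and Ying (2025) showed that one large coordinate saves a factor of $k$ in both resources. If $\lambda=\Omega(1/\|v\|_\infty)$, thresholding one column of the sample covariance succeeds with $O(k\log p)$ samples and $O(pk\log p)$ time. They ask whether their signal condition can be relaxed.

These methods take time linear in the size of their input. That does not make them optimal, because an algorithm need not read all of its input. We therefore ask:

*Given $n$ samples, what is the least time in which the spike can be estimated, and how much time does a large coordinate save?*

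The answer is governed by the quantity

$$\mathsf T=\frac{pk}{\lambda\ell_1}+\frac{pk}{\lambda^2}\log\frac{\ell_1}{\ell_0},\qquad \ell_0=\log\frac{n\lambda\beta}{k},\quad \ell_1=\log\frac{n\lambda}{k},\quad\beta=\min\{1,\lambda a^2\},\tag{2}$$

where $a$ is a lower bound on $\|v\|_\infty$. The first term cannot be avoided even if the factors $g_i$ are known. The second is the price of learning them when one starts from a coordinate of size $a$.

### 1.1. Contributions

All results concern constant error, random access to the data, and the parameter range of Assumption 2.1.

- **An unconditional lower bound.** Every algorithm must read $\Omega(\mathsf T)$ entries. It may choose entries adaptively, return to earlier samples, use unlimited computation, and know where the largest coordinate is.

- **A matching algorithm.** We give an algorithm with running time $O(\mathsf T+p/\beta^2)$. The extra term pays for locating the largest coordinate. It can be removed if $a\ge k^{-1/5}$, if $a=k^{-1/2}$, if $n\ge k^{2+\delta}$, or if that location is given.

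- **The signal condition for speed.** When $n\ge k^{2+\delta}$, the time $O(pk/(\lambda\log p))$ is attainable if and only if $\lambda=\Omega(\log(1/a))$. This is exponentially weaker than the condition $\lambda=\Omega(1/a)$ that Cai et al. use to save samples.

For constant $\lambda$, the results read as follows.

| Spikes | Samples | Time of thresholding methods | Optimal time |
|---|---|---|---|
| Largest entry of constant size | $n\asymp k\log p$ | $O(pk\log p)$ | $\Theta(pk/\log\log p)$ |
| All $k$-sparse spikes | $n\asymp k^2\log p$ | $O(pk^2\log p)$ | $\Theta(pk\log\log p)$ |
| Largest entry at least $a$ | $n\ge k^{2+\delta}$ | $O(pk\,a^{-2}\log p)$ | $\Theta(pk\log(1/a)/\log p)$ |

So with enough samples, every spike can be estimated in less time than it takes to read $k\log p$ of them. This is consistent with planted clique hardness, since the last two rows assume more than $k^2$ samples.

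**Notations:** $X\in\mathbb R^{n\times p}$ has rows $x_i^T$, and $u=\sqrt\lambda\,v$. The vector $u_F$ agrees with $u$ on $F$ and vanishes elsewhere. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}(v,\hat v)=\min_\pm\|v\pm\hat v\|$. Constants may depend on the fixed numbers $\delta$ and $\gamma$ below.

## 2. Preliminaries and Related Work

### 2.1. Preliminaries

The matrix $X$ is stored in memory. Reading an entry, performing an operation on real numbers, and drawing a random number each take unit time. Algorithms know $n,p,k,\lambda,a$.

Let $\mathcal V(a)$ be the set of $k$-sparse unit vectors with $\|v\|_\infty\ge a$. In particular, $\mathcal V(k^{-1/2})$ contains every $k$-sparse unit vector. An algorithm *estimates* $\mathcal V(a)$ if, for every $v\in\mathcal V(a)$, it returns a unit vector $\hat v$ with $\operatorname{dist}(v,\hat v)\le\gamma$ with probability at least $2/3$.

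**Assumption 2.1.** The numbers $\delta\in(0,1/4)$ and $\gamma\in(0,1/2]$ are fixed, $C_1$ is a sufficiently large constant, $p$ is sufficiently large, and

$$p^\delta\le k\le p^{1/2-\delta},\qquad 1\le\lambda\le k^{1-\delta},\qquad k^{-1/2}\le a\le\frac12,\qquad \frac{C_1k\log p}{\lambda\beta}\le n\le p^2.$$

The lower bound on $n$ holds in the setting of Cai et al., where $\lambda a\ge1$ and $n\ge C_1k\log p$. The upper bound on $n$ is harmless, since an algorithm that reads at most $p^2$ entries visits at most $p^2$ rows. We will often use $\beta\ge\lambda/k$ and $\log\log p\le\ell_0\le\ell_1\le2\log p$.

### 2.2. Related Work

Xu, Wang and Eldar (2025) improve the sample bound of Cai et al. by growing the support gradually and using the whole magnitude profile of $v$. Kumar et al. (2026) and Iakovidis and Pensia (2026) give fast methods beyond model (1). These algorithms read all of their input. Kundu et al. (2015) approximate the sparse PCA objective from a sample of entries, and Garg et al. (2026) prove memory–sample trade-offs for detection.

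The closest model is that of Castro, Lugosi and Savalle (2014), who observe an adaptively chosen subset of each sample. For constant $\lambda$, they *detect* a spike with equal nonzero entries from about $pk$ observations, up to $\log\log$ factors. Their lower bound is of order $p$. We study estimation, allow unequal entries, and determine the dependence on $n$ and $\|v\|_\infty$. Sublinear algorithms and query bounds for planted clique appear in Mardia et al. (2020) and Rácz and Schiffer (2020).

Several of our tools are known. Discarding null coordinates early is the principle of distilled sensing and sequential thresholding (Haupt et al., 2011; Malloy & Nowak, 2014). Measuring only the samples with extreme scores is selective genotyping (Lander & Botstein, 1989). Our proof of the first term of the lower bound follows the divergence argument of Castro (2014). The second term uses truncated likelihood ratios, as in Butucea and Ingster (2013), and the method of mixtures (de la Peña et al., 2004). Its main new ingredient is a chaining argument over the number of times a column is read.

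## 3. Main Results

Section 3.1 describes the algorithms, Section 3.2 explains their cost, and Section 3.3 states the upper and lower bounds.

### 3.1. Proposed Algorithms

Set $\theta_0=\gamma^2\lambda/(100k)$, and let $A$ be a large constant, chosen before $C_1$.

#### 3.1.1. Screening on extreme samples

The *strength* of a unit vector $w$ is $\langle w,u\rangle^2$. If it is positive, the score $x_i^Tw$ is correlated with $g_i$. Cai et al. correlate every column of $X$ with the score given by one coordinate. We begin with the rows of largest score, and we stop reading a column once it looks null.

**Algorithm 1** Screen$(w,b,\mathcal C,N)$

**Input:** A unit vector $w$, a lower bound $b\le1$ on its strength, a set $\mathcal C$ of columns disjoint from $\operatorname{supp}(w)$, and a number $N$ of rows.

1. Take $N$ unused rows, compute $y_i=x_i^Tw$, and relabel so that $|y_1|\ge\dots\ge|y_N|$.
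2. Set $\Delta=N\theta_0b$, $m_0=\lceil AN/(\Delta\log\Delta)\rceil$, and $m_r=\min\{2^rm_0,N\}$. Let $R$ be the first index with $m_R=N$.
3. For each $j\in\mathcal C$ and $r=1,\dots,R$, compute
$$Z_{j,r}=\frac{\sum_{i\le m_r}y_iX_{ij}}{(\sum_{i\le m_r}y_i^2)^{1/2}},$$
and discard $j$ as soon as $|Z_{j,r}|<2\sqrt r$.

**Output:** The set $F$ of surviving columns with $|Z_{j,R}|\ge4\sqrt{\log p}$, and the unit vector $w'$ proportional to $(Z_{j,R}\mathbf 1\{j\in F\})_j$. If $F$ is empty, $w'=0$.

#### 3.1.2. Multi-stage algorithm

Screening all columns with a weak score is expensive. We instead screen just enough columns to double the strength, and repeat.

The first score comes from a variance test. A *level* is a number $b\in\{1,\frac12,\frac14,\dots\}$ with $b\ge\beta/16$. The *test at level $b$* of a column has rounds $r=1,\dots,\lceil\log p\rceil$. Round $r$ rejects if the mean square of the first $\lceil Ar/b^2\rceil$ entries is below $1+b/2$. A column that is never rejected is accepted. We use one of three searches.

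- *Given index:* test a given index of a largest entry of $v$ at every level.
- *Full:* test every column at every level.
- *Subsampled,* used when $a=k^{-1/2}$: test every column at level $1$. At level $b<1$, test each column independently with probability $\min\{1,A(b/\beta)^{3/2}/k\}$.

**Algorithm 2** Multi-stage estimation

*// Initialization*

1. Run a search on the first $n/2$ rows. Let $\hat b$ be the highest level at which some column $j_0$ is accepted.
2. Set $w_0=e_{j_0}$ and $b_s=2^s\hat b/4$. Let $L$ be the first $s\ge0$ with $b_s\ge1/(4A)$.

*// Growth*

3. Form disjoint sets $\mathcal C_0,\dots,\mathcal C_{L-1}$ by placing each $j\ne j_0$, independently, in $\mathcal C_s$ with probability $Ab_s/\lambda$.
4. For $s=0,\dots,L-1$, let $w_{s+1}$ be the vector returned by Screen$(w_s,b_s,\mathcal C_s,N_s)$, where $N_s=\lfloor\min\{2^{-s/2}n/16,\ p^{1/4}/(\theta_0b_s)\}\rfloor$.

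*// Completion*

5. Set $N_L=\lfloor\min\{n/8,\ p^{1/4}/(\theta_0b_L)\}\rfloor$. Let $F$ be the set returned by Screen$(w_L,b_L,[p]\setminus\operatorname{supp}(w_L),N_L)$, and put $\hat F=F\cup\operatorname{supp}(w_L)$.
6. On $N_L$ unused rows, compute $\hat u=N_L^{-1}\sum_i(x_i^Tw_L)(x_i)_{\hat F}-w_L$.

**Output:** $\hat u/\|\hat u\|$.

The algorithm returns an arbitrary unit vector if a step is undefined or if it exceeds the time bound of Theorem 3.1.

### 3.2. Computational Costs

Here is an informal account of (2). With a score of strength $b$, discarding a null column takes about $k/(\lambda b)$ typical rows. Using extreme rows divides this by $\log\Delta$.

To double the strength, we screen about $pb/\lambda$ columns. At stage $s$ we have $\log\Delta\asymp\ell_0+s$, so the stage costs about $pk/(\lambda^2(\ell_0+s))$. There are about $\ell_1-\ell_0$ stages, and this harmonic sum gives the second term of (2). The completion screens nearly all $p$ columns with a score of constant strength, which gives the first term.

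### 3.3. Theoretical Results

**Theorem 3.1** (Multi-stage algorithm). *Under Assumption 2.1, Algorithm 2 with the full search estimates $\mathcal V(a)$ in time $O(\mathsf T+p/\beta^2)$. Moreover, $\mathcal V(a)$ can be estimated in time $O(\mathsf T)$ in each of the following cases:*

*(a) an index $j$ with $|v_j|=\|v\|_\infty$ is given;*

*(b) $k\beta^2\ge\lambda\log p$, which holds whenever $a\ge k^{-1/5}$;*

*(c) $a=k^{-1/2}$;*

*(d) $n\ge k^{2+\delta}$.*

The proof is in Appendix A.2. Our main result shows that neither term of $\mathsf T$ can be improved.

**Theorem 3.2** (Lower bound). *Under Assumption 2.1, there is a constant $c>0$ with the following property. If a randomized algorithm estimates $\mathcal V(a)$ and reads at most $T$ adaptively chosen entries of $X$, then $T\ge c\,\mathsf T$. This remains true if the algorithm is given, at no cost, the index of a largest entry of $v$ and the whole corresponding column of $X$.*

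The proof is in Appendix A.3. The difficulty is that old observations become more informative whenever a new support column is found. An algorithm might therefore hope to pay once for many doublings of the strength. We show that too small a budget leaves some depth $t$ to which few columns are read. The algorithm then cannot get past the number of support columns associated with that depth, however it spends the rest of its budget.

**Corollary 3.3.** *Under Assumption 2.1, let $T^*$ be the least running time needed to estimate $\mathcal V(a)$.*

*(i) If $\lambda$ and $a$ are constants, or if $\lambda\ge1/a$ and $a\ge k^{-1/5}$, then*
$$T^*\asymp\frac{pk}{\lambda\log(n\lambda/k)}.$$

*(ii) If $\lambda$ is constant and $a=k^{-1/2}$, then $T^*\asymp pk\log\log p$ at $n\asymp k^2\log p$. Moreover, $T^*=O(pk)$ if and only if $n\ge k^{2+\Omega(1)}$.*

*(iii) If $n\ge k^{2+\delta}$, then*
$$T^*\asymp\frac{pk}{\lambda\log p}\left(1+\frac{\log(1/a)}{\lambda}\right).$$

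By part (i), for constant $\lambda$ and $a$ and $n\asymp k\log p$, the running time of Cai et al. can be reduced by a factor of order $\log p\,\log\log p$, and by no more.

## 4. Conclusions

In the range of Assumption 2.1, we proved an unconditional lower bound on the time needed for sparse PCA and matched it in the four cases of Theorem 3.1. Once $k^{2+\delta}$ samples are available, a large coordinate saves at most a logarithmic factor of time.

Outside those four cases, our bounds differ by the additive cost $O(p/\beta^2)$ of finding the large coordinate, and we have not determined how much of it is necessary. We make no new claim about the least possible number of samples. The constants are not optimized, and we report no experiments.

## A. Proofs

Appendix A.1 collects the lemmas. Appendices A.2, A.3 and A.4 prove Theorem 3.1, Theorem 3.2 and Corollary 3.3. Throughout, we write

$$D=\log(1/\beta)=\ell_1-\ell_0,\qquad\Psi=\log(\ell_1/\ell_0)=\log(1+D/\ell_0).$$

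Since $1\le\ell_0\le\ell_1\le2\log p$,

$$\Psi\le D,\qquad\Psi=O(\log\log p),\qquad\Psi\ell_1\le D\ell_1/\ell_0\le D(1+D).\tag{3}$$

### A.1. Technical Lemmas

The first two lemmas concern the algorithms.

**Lemma A.1.** *In Algorithm 1, suppose $\langle w,u\rangle^2\ge b$ and $A\log p\le\Delta\le p$.*

*(i) Given $(g_i,y_i)_{i\le N}$, the columns enter $F$ independently. Outside an event of probability $O(1/p)$ determined by these variables, each $j\in\mathcal C$ with $u_j^2\ge\theta_0$ enters with conditional probability at least $1-10^{-4}\gamma^2$.*

*(ii) With probability at least $1-2/p$, we have $F\subset\operatorname{supp}(v)$ and $\langle w',u\rangle^2\ge\|u_F\|^2/9$.*

*(iii) The expected time is*
$$O\left(\frac{|\mathcal C|}{\theta_0b\log\Delta}+N\big(\|w\|_0+|\mathcal C\cap\operatorname{supp}(v)|+\log N\big)\right).$$

*Proof.* We have $Z_{j,r}=u_j\Gamma_r+\xi'_{j,r}$, where

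$$\Gamma_r=\frac{\sum_{i\le m_r}y_ig_i}{(\sum_{i\le m_r}y_i^2)^{1/2}}.$$

Since $\mathcal C$ avoids $\operatorname{supp}(w)$, given $(g,y)$ each $\xi'_{j,r}$ is standard normal, and different columns are independent.

(i) Let $\bar y_i$ be $y_i$ divided by its standard deviation, and put $Q_m=\sum_{i\le m}\bar y_i^2$. The threshold that the absolute value of a standard normal exceeds with probability $m/(2N)$ has square at least $c\log(eN/m)$. By the Chernoff bound, at least $m/4$ of the $|\bar y_i|$ exceed it, except with probability $e^{-m/16}$. Since $m_0\ge k^\delta/\log p$, with probability $1-O(1/p)$,

$$Q_{m_r}\ge c\,m_r\log(eN/m_r)\quad\text{for all }r.$$

For large $p$ we have $m_0\le N/\Delta$, so $m_0\log(eN/m_0)\ge A/(\theta_0b)$. Also

$$\log(eN/m_0)\le2\sqrt{m_r/m_0}\,\log(eN/m_r),\qquad m_r/m_0\ge2^{r-1}.$$

Hence $\theta_0bQ_{m_r}\ge cA2^{r/2}$ for all $r$, and $\theta_0bQ_N\ge c\Delta$.

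Before relabeling, the correlation $\rho$ between $g_i$ and $y_i$ satisfies $\rho^2\ge b/2$. Given $y$, we have $\Gamma_r\sim\mathcal N(\rho\sqrt{Q_{m_r}},1-\rho^2)$. The squared mean is at least $c/\theta_0\ge ck^\delta$. So, with probability $1-O(1/p)$,

$$\theta_0\Gamma_r^2\ge cA2^{r/2}\ \text{ for all }r,\qquad\theta_0\Gamma_R^2\ge cA\log p,$$

where $c$ is absolute. A column with $u_j^2\ge\theta_0$ is then missed with probability at most

$$\sum_{r\ge1}\mathbb P\big\{|\mathcal N(0,1)|>\sqrt{cA}\,2^{r/4}-2\sqrt r\big\}+o(1).$$

This is below $10^{-4}\gamma^2$ for large $A$.

(ii) With probability at least $1-2/p$, all $|\xi'_{j,R}|\le2\sqrt{\log p}$. Then $\Gamma_Ru_j/Z_{j,R}\in[1/2,3/2]$ for every $j\in F$. Thus $u_j\ne0$ on $F$, and

$$|\Gamma_R\langle w',u\rangle|\ge\frac12\Big(\sum_{j\in F}Z_{j,R}^2\Big)^{1/2}\ge\frac13|\Gamma_R|\,\|u_F\|.$$

(iii) A column with $u_j=0$ survives round $r$ with probability at most $2e^{-2r}$, so it costs $O(m_0)$ in expectation. Any other column costs $O(N)$. Computing and sorting the scores costs $O(N\|w\|_0+N\log N)$. ∎

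**Lemma A.2.** *With probability at least $0.95$, each search returns $j_0$ and $\hat b$ such that $u_{j_0}^2\ge\hat b/4$, and either $\hat b=1$ or the set*
$$\mathcal M=\{j:\lambda/(8k)\le u_j^2<2\hat b\}$$
*satisfies $\|u_{\mathcal M}\|^2\ge\lambda/2$. The expected times are $O(\beta^{-2}\log p)$ with a given index, $O(p/\beta^2)$ for the full search, and $O(pk/\lambda^2+p\log p)$ for the subsampled search.*

*Proof.* The tests use $O(\beta^{-2}\log p)$ rows. This is at most $n/2$ because $\beta\ge\lambda/k$ and $C_1$ is large.

The mean square of $m$ entries of column $j$ has law $(1+u_j^2)\chi^2_m/m$. We use the bound $\mathbb P\{|\chi^2_m/m-1|\ge x\}\le2e^{-cmx^2}$ for $0\le x\le1$ (Laurent & Massart, 2000). For large $A$, it gives two facts about the test at level $b$.

- A column with $u_j^2\ge b$ is accepted with probability at least $0.99$.
- A column with $u_j^2\le b/4$ survives round $r$ with probability at most $e^{-3r}$. It is thus accepted with probability at most $p^{-3}$ and costs $O(b^{-2})$ in expectation.

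A union bound shows that, with probability $1-o(1)$, every accepted column has $u_j^2\ge b/4$. At most $k$ columns have $u_j^2>b/4$, and each costs $O(b^{-2}\log p)$ when tested. Multiplying by the testing probabilities and summing over levels gives the stated times.

For the first two searches, let $b^*$ be the highest level not exceeding $\|u\|_\infty^2$. With probability at least $0.99$ we have $\hat b\ge b^*$. If also $\hat b<1$, then every $u_j^2$ is below $2\hat b$, so $\|u_{\mathcal M}\|^2\ge7\lambda/8$.

For the subsampled search, $\beta=\lambda/k$. If $\|u\|_\infty\ge1$, then $\hat b=1$ with probability at least $0.99$. Otherwise, call a level $b<1$ *rich* if at least $k(\beta/b)^{3/2}/100$ coordinates have $u_j^2\in[b,2b)$. The coordinates in the other levels contribute at most

$$0.02\lambda\sum_b(\beta/b)^{1/2}<3\lambda/8$$

to $\|u\|^2$. Those with $u_j^2<\lambda/(8k)$ contribute at most $\lambda/8$. The remaining coordinates lie in rich levels and contribute at least $\lambda/2$.

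At the highest rich level, one of its coordinates is tested with probability at least $1-e^{-A/100}$, and is then accepted with probability at least $0.99$. In that case $\hat b$ is at least this level, which proves the claim. ∎

The remaining lemmas concern the lower bound and use the following setting. Fix $\theta>0$ and an integer $J$ with $\beta\le\theta J\le1$. A deterministic algorithm first sees the column $X_{i1}=\sqrt\beta\,g_i+\xi_{i1}$. It then reads entries of the other columns, none twice.

An *experiment* answers a read in row $i$ either with $\sqrt\theta\,g_i+\xi$ (a *live* read) or with $\xi$ (a *dead* read), where $\xi$ is a fresh standard normal. Whether a read is live is a function of the transcript so far.

We compare experiments $P$ and $Q$ in which each read is *kept* (live in both), *dropped* (live only in $P$), or dead in both. We assume at most $J$ kept reads per row. Draw $J$ live answers $Y_{i1},\dots,Y_{iJ}$ for each row in advance, and serve the kept reads from them in order. We include $Y$ in the initial $\sigma$-field, although the algorithm does not see it. Put

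$$M_i=\max_{1\le l\le J}\Big|\sqrt\theta\sum_{l'=l}^JY_{il'}\Big|.$$

All choices are functions of the past, so adaptivity does not affect posteriors. Under $P$, the $g_i$ remain independent and Gaussian given the past. The answer $X_\tau$ to a dropped read $\tau$ in row $i(\tau)$ is therefore conditionally $\mathcal N(m_\tau,1+\kappa_\tau)$. Here $m_\tau/\sqrt\theta$ is the current posterior mean of $g_{i(\tau)}$, and $0\le\kappa_\tau\le\theta$.

Let $f_\tau$ be the ratio of this density to the standard normal density. Then $dP/dQ=\prod_\tau f_\tau(X_\tau)$, where the product runs over dropped reads. Summing over the dropped reads of column $j$, define

$$V_j=\sum_\tau(m_\tau^2+\theta^2),\qquad V_j'=\sum_\tau(\theta M_{i(\tau)}^2+\theta^2).$$

**Lemma A.3.** *Let $f$ be the density ratio of $\mathcal N(m,1+\kappa)$ to $\mathcal N(0,1)$, and let $\tilde m=m/(1+\kappa)$. If $\xi\sim\mathcal N(0,1)$, $\nu\in\mathbb R$, $r\ge1$ and $0\le r\kappa\le1/2$, then*

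$$\mathbb E\big[(f(\xi)e^{-\nu\xi})^r\big]\le\exp\big(r^2((\tilde m-\nu)^2+\kappa^2)\big).$$

*Proof.* With $\kappa'=\kappa/(1+\kappa)$, we have $f(x)\le\sqrt{1-\kappa'}\exp(\kappa'x^2/2+\tilde mx)$. The expectation is therefore at most

$$(1-\kappa')^{r/2}(1-r\kappa')^{-1/2}\exp\frac{r^2(\tilde m-\nu)^2}{2(1-r\kappa')}.$$

Now use $x\le-\log(1-x)\le x+x^2$ for $0\le x\le1/2$. ∎

**Lemma A.4.** *For any event $E$, any $V,x>0$, and $1\le r\le1/(2\theta)$,*

$$P\Big(E,\ \sum_jV_j\le V\Big)\le e^xQ(E)+e^{r^2V-(r-1)x}.$$

*Proof.* Let $\Lambda=dP/dQ$. Applying Lemma A.3 with $\nu=0$ at each dropped read gives $\mathbb E_Q[\Lambda^re^{-r^2\sum_jV_j}]\le1$. The part of the event where $\Lambda\le e^x$ has probability at most $e^xQ(E)$. On the rest, use $\Lambda\le e^{-(r-1)x}\Lambda^r$. ∎

**Lemma A.5.** *Suppose each column has at most $h$ dropped reads, and let $N_{\rm d}$ be the total number of dropped reads. For $z>0$, put*
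$$\Xi=\theta^2Jh\log(4+4n/h)+\theta z.$$
*There is an absolute constant $C_0\ge1$ such that, with $P$-probability at least $1-pe^{-z}$, every column satisfies*

$$V_j'\le C_0\Xi,\qquad V_j\le C_0(\Xi+\theta^2N_{\rm d}).$$

*Proof.* Let $\hat g_i$ be the initial posterior mean of $g_i$. It is centered Gaussian with variance at most $\beta+\theta J\le2\theta J$. Also, $M_i$ is at most $\theta J|g_i|$ plus $\sqrt\theta$ times the largest absolute value of a $J$-step Gaussian random walk. By Lévy's maximal inequality and $\theta J\le1$, there is an absolute $C$ with

$$\mathbb E\exp\frac{\hat g_i^2+M_i^2}{C\theta J}\le\frac4e.$$

Rows are independent, and there are at most $\binom{n+h}h\le(e+en/h)^h$ sets of at most $h$ rows. So, with probability at least $1-e^{-z}$, every such set $\mathcal R$ satisfies

$$\sum_{i\in\mathcal R}(\hat g_i^2+M_i^2)\le C\theta J\big(h\log(4+4n/h)+z\big).\tag{4}$$

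Since $h\theta^2\le\Xi$, this bounds $V_j'$.

Now fix $j$. Let $d_i$ be the change in the posterior mean of $g_i$ from the start until just before a dropped read of $(i,j)$, or until the end if there is no such read. Each dropped read in row $i$ moves this mean by a conditionally centered Gaussian with predictable variance at most $\theta$. Let $s_i$ be the sum of the variances that contribute to $d_i$. It equals the decrease in the posterior variance, so $s_i\le1$. Also $\sum_is_i\le\theta N_{\rm d}$.

For fixed $\chi\in\mathbb R^n$, the variable $\exp\sum_i(\chi_id_i-\chi_i^2s_i/2)$ is the final value of a martingale with mean one. Averaging over $\chi\sim\mathcal N(0,I_n)$ gives

$$\mathbb E\prod_i(1+s_i)^{-1/2}\exp\frac{d_i^2}{2(1+s_i)}=1.$$

By Markov's inequality, $\sum_id_i^2\le2\theta N_{\rm d}+4z$ except with probability $e^{-z}$. A dropped read $\tau=(i,j)$ has $m_\tau^2\le2\theta(\hat g_i^2+d_i^2)$. Combine this with (4), and take a union bound over the $p-1$ columns. ∎

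### A.2. Proof of Theorem 3.1

Condition on an outcome of the search that satisfies Lemma A.2.

*Step 1: Checking the parameters.* The probabilities $Ab_s/\lambda$ for $s<L$ sum to at most $1/2$. Growth and completion each use at most $n/4$ rows. Since $b_0\ge\beta/64$, we have $L\le\log_2(1/\beta)$ when $A\ge32$.

The values of $\Delta$ in the calls to Screen are at most $p^{1/4}$ and satisfy

$$\Delta_s\ge c\min\{2^{s/2}e^{\ell_0},p^{1/4}\}\quad(s<L),\qquad\Delta_L\ge c\min\{e^{\ell_1},p^{1/4}\}.$$

As $e^{\ell_0}\ge C_1\log p$, all of them exceed $A\log p$. Since $\ell_1+L=O(\log p)$, we also have $\log\Delta_s\ge c(\ell_0+s)$ and $\log\Delta_L\ge c\ell_1$.

*Step 2: Doubling the strength.* We show by induction that $\langle w_s,u\rangle^2\ge b_s$ and $\operatorname{supp}(w_s)\subset\operatorname{supp}(v)$. This holds for $s=0$. If $L>0$, then $\hat b<1/A$, so $\mathcal M'=\mathcal M\setminus\{j_0\}$ satisfies $\|u_{\mathcal M'}\|^2\ge\lambda/4$.

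By Chebyshev's inequality, a sum of independent variables in $[0,2\hat b]$ with mean $\mu$ is below $\mu/2$ with probability at most $8\hat b/\mu$. We apply this twice. The choice of $\mathcal C_s$ gives $\|u_{\mathcal M'\cap\mathcal C_s}\|^2\ge Ab_s/8$. Lemma A.1(i) then gives $\|u_F\|^2\ge Ab_s/20$.

By Lemma A.1(ii), $w_{s+1}$ is supported in $\operatorname{supp}(v)$ and has strength at least $Ab_s/180\ge b_{s+1}$. Stage $s$ fails with probability $O(2^{-s}/A+1/p)$. These probabilities sum to at most $0.01$ for large $A$.

*Step 3: Completing the estimate.* Coordinates with $u_j^2<\theta_0$ contribute at most $\gamma^2/100$ to $\|v\|^2$. By Lemma A.1(i) and Markov's inequality, the other coordinates outside $\hat F$ contribute at most $\gamma^2/100$, except with probability $0.01+o(1)$. Then $\|v-v_{\hat F}\|\le\gamma/7$. By Lemma A.1(ii), we may also assume $\hat F\subset\operatorname{supp}(v)$.

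Given the earlier stages, $\tilde v=\hat u/(\sqrt\lambda\langle u,w_L\rangle)$ has mean $v_{\hat F}$. Gaussian fourth moments give

$$\mathbb E\|\tilde v-v_{\hat F}\|^2\le\frac{3(k+\lambda)(1+1/b_L)}{\lambda N_L}=O(1/\Delta_L)=o(1).$$

Hence $\|\tilde v-v\|\le\gamma/2$ with conditional probability $1-o(1)$. Normalizing at most doubles this error. The total failure probability is below $0.1$.

*Step 4: Bounding the time.* We count the stages entered before any failure. The first term in Lemma A.1(iii) contributes, in expectation,

$$O\Big(\sum_{s<L}\frac{pk}{\lambda^2(\ell_0+s)}+\frac{pk}{\lambda\ell_1}\Big)=O(\mathsf T).$$

For the second term, note that $\|w_0\|_0=1$ and $\|w_s\|_0\le|\mathcal C_{s-1}\cap\operatorname{supp}(v)|$ for $s\ge1$. So stage $s\le L$ costs $O(N_s(kb_s+\log p))$ in expectation. Since $b_s\ge\lambda/(64k)$, the total, including the computation of $\hat u$, is

$$O(p^{1/4}k^2\log^2p/\lambda)=o(\mathsf T).$$

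Forming the sets $\mathcal C_s$ takes time $O(p\log p)=o(\mathsf T)$. We add the search time from Lemma A.2. Stopping at a large constant multiple of these bounds loses at most $0.1$ in probability, by Markov's inequality.

This proves the general bound. Case (a) follows because $\beta^{-2}\log p\le k^2\log p/\lambda^2=o(\mathsf T)$. Case (b) follows because $p/\beta^2\le pk/(\lambda\log p)\le2\mathsf T$.

If (b) fails, then $\beta^2<k^{-\delta}\log p$. Hence $D\ge c\log p$ and $\Psi\ge c$, so $\mathsf T\ge c\,pk/\lambda^2$. In case (c), the subsampled search therefore costs $O(\mathsf T)$. In case (d), run the algorithm of case (c), which works for every spike. Its value of $\ell_0$ is at least $\delta\log k$, so it takes time $O(pk/(\lambda\ell_1)+pk/\lambda^2)=O(\mathsf T)$. ∎

### A.3. Proof of Theorem 3.2

Put $k'=k-1$ and $\epsilon=k'/(p-1)\le k/p$. Let $S$ be a uniformly random $k'$-subset of $\{2,\dots,p\}$, and take

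$$v=ae_1+\sqrt{(1-a^2)/k'}\;\mathbf 1_S,\qquad\theta=\frac{\lambda(1-a^2)}{k'}\in\Big[\frac{3\lambda}{4k},\frac\lambda k\Big].$$

Then $v\in\mathcal V(a)$, and its first entry is a largest one. Column 1 is given for free. By fixing the algorithm's coins, we may assume that it is deterministic and succeeds with probability at least $2/3$ over $S$ and the data. Let $n_j$ be the number of entries it reads in column $j\ge2$.

Define $\hat S=\{j\ge2:|\hat v_j|\ge\frac14\sqrt{\theta/\lambda}\}$, so that $|\hat S|\le22k$. Each index in $S\setminus\hat S$ contributes at least $27/(64k')$ to $\operatorname{dist}(v,\hat v)^2$. Since $\gamma\le1/2$, success implies

$$|\hat S\cap S|\ge0.4k'.\tag{5}$$

Step 1 proves the first term of the bound. Steps 2–6 prove the second.

*Step 1: The first term.* Write $S=S'\cup\{j\}$, with $j$ uniform in $S$. By (5), $\mathbb P\{j\in\hat S\}>1/4$.

Let $P_S$ be the joint law of $g$ and the transcript. Let $P_{S'}$ be the same law with the signal removed from column $j$. The law $P_{S'}$ does not depend on $j$, which given $S'$ is uniform on at least $p/2$ values. So the average of $P_{S'}\{j\in\hat S\}$ is at most $44k/p$.

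We have $g_i^2\le4\ell_1+(g_i^2-4\ell_1)_+$ and $\mathbb E(g_i^2-4\ell_1)_+\le4e^{-2\ell_1}$. The chain rule gives

$$\mathrm{KL}(P_{S'}\|P_S)=\frac\theta2\,\mathbb E_{S'}\sum_{i:\,(i,j)\text{ is read}}g_i^2\le2\theta\ell_1\mathbb E_{S'}n_j+2n\theta e^{-2\ell_1}.$$

The average over $j$ is at most $4\theta\ell_1T/p+2e^{-\ell_1}$. By Pinsker's and Jensen's inequalities,

$$\tfrac14-o(1)\le\sqrt{2\theta\ell_1T/p+o(1)}.$$

Hence $T\ge c\,pk/(\lambda\ell_1)$. This argument also applies if the algorithm knows $g$.

Let $D_0$ be a large constant. If $D\le D_0\sqrt\lambda$, then (3) shows that the second term of $\mathsf T$ is at most $2D_0^2$ times the first, and we are done. From now on assume $D>D_0\sqrt\lambda$. In particular, $\beta=\lambda a^2$. Suppose, for a contradiction, that

$$T\le\frac{\eta\Psi}{1600\,\epsilon\theta^2},\tag{6}$$

where $\eta\in(0,1/2)$ is a small constant. We choose $\eta$ and $D_0$ last. The other constants below do not depend on them.

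*Step 2: Finding a depth that few columns reach.* For integers $0\le i\le D/2$, put $J_i=2^i\lceil\beta/\theta\rceil$. Let $t_i$ be the largest power of two with $\theta^2J_it_i(\ell_0+i)\le1$. The $t_i$ are distinct, and

$$\sum_iJ_it_i\ge\frac1{2\theta^2}\sum_i\frac1{\ell_0+i}\ge\frac1{2\theta^2}\log\Big(1+\frac D{2\ell_0}\Big)\ge\frac\Psi{4\theta^2}.$$

Let $\Phi_i=\sum_j\min\{1,n_j/t_i\}^2$. Summing two geometric series for each column gives $\sum_it_i\Phi_i\le4T$. By (6), some $i$ satisfies $\mathbb E\Phi_i\le\eta J_i/(100\epsilon)$. Fix this $i$, and write $J,t,\Phi$ for $J_i,t_i,\Phi_i$.

Since $\beta\ge\theta$, we have $\beta\le\theta J\le2^{i+1}\beta\le e^{-D/2}$. Also $n/t\le2^{i+2}e^{\ell_0}(\ell_0+i)$. For large $p$ this yields

$$\theta^2Jt\le1,\qquad\theta^2Jt\log(4+4n/t)\le2.\tag{7}$$

Set $K=k/J$ and $z=J\sqrt K$. Then $K\ge\frac34e^{D/2}$, while $\lambda\le D^2$ and $\Psi\le D$. For large $D_0$ we get $\lambda(1+\Psi)\le K^{1/4}$, and hence

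$$\theta z\le K^{-1/4},\qquad(\theta J)^2(1+\Psi)\le1,\qquad t\ge K.\tag{8}$$

The last inequality uses $t\ge kK/(2\lambda^2(\ell_0+i))$ and $\lambda\le\log^2k$.

We always apply Lemma A.5 with this $z$. Note that $\sqrt k\le z\le k$. For any fixed $C$, taking $D_0$ large gives $CJ\log(eK)\le z/2$, so

$$(eK)^{CJ}\,p^2e^{-z}=o(1).\tag{9}$$

*Step 3: Marking columns.* Declare each of the times $1,\dots,T$ *special*, independently, with probability $\pi=\theta^2J/(1+\Psi)$. A column becomes *marked* after its $t$-th read or after a read at a special time, whichever comes first. Its reads up to and including that one are *early*.

Let $\sigma$ be the time at which $J$ columns of $S$ have been marked, or the end of the run if this never happens. Let $H^*$ be the set of columns of $S$ marked by time $\sigma$.

For an early read $\tau=(i,j)$ with $j\in S$, let $\mathcal L$ be the set of columns of $S$ already read in row $i$. Define

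$$\alpha_\tau=\sqrt\beta X_{i1}+\sqrt\theta\sum_{l\in\mathcal L}X_{il},\qquad\Pi_\tau=1+\beta+\theta|\mathcal L|,\qquad\nu_\tau=\frac{\sqrt\theta\,\alpha_\tau}{\Pi_\tau}.\tag{10}$$

Given $S$ and the past, $X_\tau$ is Gaussian with mean $\nu_\tau$ and variance at most $2$. With $\zeta=32/\delta$, consider four events.

- $E_1$: $\Phi\le\eta J/\epsilon$.
- $E_2$: there are at most $\eta J/\epsilon$ special times.
- $E_3$: the columns of $S$ receive at most $100(1+\Psi)/\theta^2$ early reads by time $\sigma$.
- $E_4$: for every $j\in S$, summing over its early reads up to time $\sigma$,
$$\sum_\tau\nu_\tau X_\tau\le\frac{2\log p}\zeta+2\zeta\sum_\tau\nu_\tau^2.$$

By Markov's inequality, Step 2 and (6), each of $E_1$ and $E_2$ fails with probability at most $0.01$.

Each read counted in $E_3$ is special with probability $\pi$, independently of the past. If it is special, it marks a new column of $S$, and this happens at most $J$ times by time $\sigma$. The expected number of reads counted is thus at most $J/\pi$. So $E_3$ fails with probability at most $0.01$.

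For each $j\in S$, the process $\exp(\zeta\sum\nu_\tau X_\tau-2\zeta^2\sum\nu_\tau^2)$ is a supermartingale. So $E_4$ fails with probability at most $k/p^2$.

We can therefore fix a set of special times that satisfies $E_2$ and for which (5), $E_1$, $E_3$ and $E_4$ hold together with probability at least $0.6$. Next, make the algorithm halt with $\hat S=\emptyset$ just before any read that would violate $E_1$. This does not affect runs in $E_1$. Now $E_1$ and $E_2$ hold on *every* transcript, marking is a function of the transcript, and

$$\mathbb P\{(5),E_3,E_4\}\ge0.6.\tag{11}$$

For disjoint sets $H,U$ of columns, let $P_{H,U}$ be the experiment whose live reads are all reads of $H$ and the early reads of $U$. Write $P_H=P_{H,\emptyset}$. If $S=H\cup U$, then on the event $H^*=H$ no column of $U$ is marked by time $\sigma$. On that event, $P_{H,U}$ and the true model give the transcript up to $\sigma$ the same density.

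When we compare $P_{H,U}$ with $P_H$ for $|H|\le J$, the reads of $H$ are kept and the early reads of $U$ are dropped. Lemma A.5 applies with $h=t$. By (7) and (8), its conclusion together with $E_3$ gives, on the event $H^*=H$,

$$V_j'\le C,\qquad V_j\le C(1+\Psi)\qquad(j\in U),\tag{12}$$

with $C\ge1$ absolute. Finally, $\mathbb P\{H\subset S\}\le\epsilon^{|H|}$ and

$$\sum_{|H|\le J}\epsilon^{|H|}\le\sum_{l\le J}\frac{k^l}{l!}\le(eK)^J.\tag{13}$$

Given $H\subset S$, the set $U=S\setminus H$ is uniform, and $\mathbb P\{B\subset U\}\le\epsilon^{|B|}$ for every fixed set $B$.

*Step 4: Removing the unmarked support columns.* Let $\mathcal A_H$ be the event that every column of $H$ gets marked. We prove that, for some constant $C_2$,

$$\mathbb P\{|H^*|=J,E_3,E_4\}\le e^{C_2J}\,\epsilon^J\sum_{|H|=J}P_H(\mathcal A_H)+o(1).\tag{14}$$

Fix $H$ with $|H|=J$, and stop the run once all of $H$ is marked. Let $G_U$ be the event that $H^*=H$, $E_3$, $E_4$ and (12) hold, all computed with $S=H\cup U$. By Lemma A.5,

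$$\mathbb P\{H^*=H,E_3,E_4\mid S=H\cup U\}\le P_{H,U}(G_U)+pe^{-z}.\tag{15}$$

On $G_U$, consider a dropped read $\tau$ in row $i$. Let $B_\tau$ be $\sqrt\theta$ times the sum of the unused values $Y_{il}$, and let $\omega_\tau\le\theta J$ be $\theta$ times their number. The Gaussian posterior formula gives

$$\tilde m_\tau:=\frac{m_\tau}{1+\kappa_\tau}=\frac{\sqrt\theta(\alpha_\tau+B_\tau)}{\Pi_\tau+\omega_\tau+\theta}.$$

Hence $\Pi_\tau(\tilde m_\tau-\nu_\tau)=\sqrt\theta B_\tau-(\omega_\tau+\theta)\tilde m_\tau$, and so

$$|\tilde m_\tau-\nu_\tau|\le\sqrt\theta M_i+2\theta J|m_\tau|.$$

By (8) and (12), there is an absolute constant $C_3$ such that the dropped reads of each $j\in U$ satisfy

$$\sum_\tau\big((\tilde m_\tau-\nu_\tau)^2+\theta^2\big)\le C_3.\tag{16}$$

Together with (12) and (3), this gives $\sum_\tau\nu_\tau^2=O(\log\log p)$. For large $p$, the event $E_4$ then implies

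$$\sum_\tau\nu_\tau X_\tau\le\frac\delta8\log p.\tag{17}$$

Let $\Lambda_U=dP_{H,U}/dP_H$ and $\mathcal Z=\mathbb E_U[\Lambda_U\mathbf 1_{G_U}]$. We bound the moment of $\mathcal Z$ of order $r=\lfloor\delta\log p/(8C_3)\rfloor$. Note that $r\theta\le1/2$.

Fix sets $U_1,\dots,U_r$, and let $q_j$ be the number of them that contain $j$. A superscript $l$ denotes a quantity computed with $U=U_l$. To each early read $\tau$ of a column $j$ with $q_j\ge1$, attach a factor. If $j$ lies only in $U_l$, the factor is $f^l_\tau(X_\tau)$. If $q_j\ge2$, the factor is

$$\prod_{l:\,j\in U_l}f_\tau^l(X_\tau)\exp\Big(-\nu_\tau^lX_\tau-r\big((\tilde m_\tau^l-\nu_\tau^l)^2+\theta^2\big)\Big).$$

Under $P_H$, each such $X_\tau$ is a fresh standard normal. A factor of the first kind has conditional mean one. A factor of the second kind has conditional mean at most one, by Hölder's inequality and Lemma A.3 with exponent $q_j\le r$. So the product $W$ of all factors has mean at most one.

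On $\bigcap_lG_{U_l}$, the bounds (16) and (17) give

$$\prod_l\Lambda_{U_l}\le W\prod_{j:\,q_j\ge2}\big(p^{\delta/8}e^{rC_3}\big)^{q_j}\le W\,p^{(\delta/2)\sum_j(q_j-1)_+}.$$

Now let $U_1,\dots,U_r$ be independent copies of $U$. We have

$$\sum_j(q_j-1)_+=\sum_l\Big|U_l\cap\bigcup_{l'<l}U_{l'}\Big|.$$

For a fixed set $B$ of at most $rk$ columns,

$$\mathbb E_U\,p^{(\delta/2)|U\cap B|}\le\sum_{B'\subset B}(p^{\delta/2}\epsilon)^{|B'|}\le\exp(rk\epsilon p^{\delta/2}).$$

We apply this to $U_r,\dots,U_1$ in turn. Since $k\epsilon\le p^{-2\delta}$,

$$\mathbb E_{P_H}\mathcal Z^r\le\exp(r^2k\epsilon p^{\delta/2})\le2.$$

Choose the constant $C_2$ so that $(r-1)C_2\ge2\log p$. Since $\mathcal Z$ vanishes outside $\mathcal A_H$, splitting at $\mathcal Z=e^{C_2J}$ gives

$$\mathbb E_UP_{H,U}(G_U)=\mathbb E_{P_H}\mathcal Z\le e^{C_2J}P_H(\mathcal A_H)+2p^{-2J}.$$

Insert this into (15) and sum over $H$. By (9), (13) and $eK\le p$, the error terms sum to $o(1)$. This proves (14).

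*Step 5: Chaining over depths.* We now switch off the early reads of $H$, starting with the shallowest. Let $s^*=\lfloor\frac14\log_2K\rfloor$.

For $0\le s\le s^*$, call a column *$s$-active* once it is marked or has been read $2^{-s}t$ times. This number is an integer by (8). Every column is $(s^*+1)$-active from the start. An $s$-active column is also $(s+1)$-active.

By $E_1$ and $E_2$, for $s\le s^*$ at most

$$k_s=\lfloor(4^s+1)\eta J/\epsilon\rfloor$$

columns ever become $s$-active. Put $k_{s^*+1}=p-1$. Since $K<16^{s^*+1}$,

$$\epsilon^J\binom{k_0}J\le(2e\eta)^J,\qquad\epsilon^J\binom{k_{s+1}}J\le e^{4(s+1)J}\quad(0\le s\le s^*).\tag{18}$$

Let $P_H^s$ be the experiment in which a read is live exactly when its column lies in $H$ and is already $s$-active. Define

$$\Sigma_s=\epsilon^J\sum_{|H|=J}P_H^s(\mathcal A_H).$$

The main term in (14) is $e^{C_2J}\Sigma_{s^*+1}$.

The key observation is that these sums can be rewritten with far fewer terms. Fix $s$, and rank the columns in the order in which they become $s$-active, breaking ties by index. For a $J$-subset $I$ of $[k_s]$ and for $s'\le s$, let $P^{s'}_{I}$ be the experiment in which a read is live exactly when its column is already $s'$-active and has rank in $I$. This is a valid experiment, because an $s'$-active column already has a rank. Let $\mathcal A_I$ be the event that all ranks in $I$ are assigned and that their columns get marked.

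For each transcript, the ranking is a bijection between the sets $H$ for which $\mathcal A_H$ holds and the sets $I$ for which $\mathcal A_I$ holds. Corresponding experiments declare the same reads live along this transcript, so they give it the same density. Therefore

$$\Sigma_{s'}=\epsilon^J\sum_{I\subset[k_s],\,|I|=J}P_I^{s'}(\mathcal A_I)\qquad(s'\le s).\tag{19}$$

Taking $s=s'=0$ and using (18) gives $\Sigma_0\le(2e\eta)^J$.

For $0\le s\le s^*$, rank the columns by $(s+1)$-activation and compare $P_I^{s+1}$ with $P_I^s$. Kept and dropped reads lie in at most $J$ columns. Each column has at most $h=2^{-s}t$ dropped reads, so $N_{\rm d}\le Jh$. By (7) and (8),

$$\theta^2Jh\log(4+4n/h)\le(s+2)2^{-s},\qquad\theta^2N_{\rm d}\le2^{-s},\qquad\theta z\le2^{-s}.$$

By Lemma A.5, except with probability $pe^{-z}$,

$$\sum_jV_j\le4C_0(s+1)2^{-s}J.$$

Put $C_4=1600C_0+C_2+10$. Apply Lemma A.4 with

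$$r=20\cdot2^{s/2},\qquad x=x_s=C_4(s+1)2^{-s/2}J.$$

This is allowed because $r\theta\le20k^{1/8}\lambda/k\le1/2$. Note that $r-1\ge19\cdot2^{s/2}$. Summing over $I$ with (18) and (19), we obtain

$$\Sigma_{s+1}\le e^{x_s}\Sigma_s+e^{4(s+1)J}\Big(e^{(1600C_0-19C_4)(s+1)J}+pe^{-z}\Big).$$

Since $\sum_{s\ge0}(s+1)2^{-s/2}<12$, we have $\sum_sx_s\le12C_4J$. We iterate the recursion and use (9) for the terms containing $e^{-z}$. This gives

$$e^{C_2J}\Sigma_{s^*+1}\le\big(2e^{1+13C_4}\eta\big)^J+\sum_{s\ge0}e^{-6C_4(s+1)J}+o(1).$$

Choose $\eta$ so that $2e^{1+13C_4}\eta\le0.01$. Then (14) yields

$$\mathbb P\{|H^*|=J,E_3,E_4\}\le0.02+o(1).\tag{20}$$

*Step 6: Few marked columns do not suffice.* Fix $H$ with $|H|<J$. On the event $H^*=H$, the time $\sigma$ is the end of the run. Since $K$ is large, (5) then implies the event

$$F_U=\{|\hat S\cap U|\ge k/3\}.$$

By (12), outside an event of probability $pe^{-z}$, the events $H^*=H$ and $E_3$ imply $\sum_jV_j\le V:=Ck(1+\Psi)$. Lemma A.4 with $r=2$ and $x=5V$ gives

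$$\mathbb P\{(5),H^*=H,E_3\mid S=H\cup U\}\le e^{5V}P_H(F_U)+e^{-V}+pe^{-z}.$$

The law $P_H$ does not depend on $U$. Since $|\hat S|\le22k$ and $\epsilon\le p^{-1/2}$,

$$\mathbb E_UP_H(F_U)\le2^{22k}p^{-k/6}.$$

We have $k\le V=O(k\log\log p)$ and $z\le k$. After averaging over $U$, the right side of the previous bound is thus at most $3pe^{-z}$. Summing over $H$ with (13) and (9), we get

$$\mathbb P\{(5),|H^*|<J,E_3\}=o(1).$$

Together with (20), this contradicts (11). Hence (6) is false, and $T\ge c\,pk\Psi/\lambda^2$. Combined with Step 1, this proves $T\ge c\,\mathsf T$. ∎

### A.4. Proof of Corollary 3.3

In each part, Theorems 3.1 and 3.2 give $T^*\asymp\mathsf T$.

For (i), we have $D=O(1)$ in the first case and $D\le\log\lambda$ in the second. By (3), the first term of $\mathsf T$ dominates up to a constant.

For (ii), we have $D=\log(k/\lambda)\asymp\log p$, so $\mathsf T\asymp pk\log(1+D/\ell_0)$ with $\ell_0=\log(n\lambda^2/k^2)$. At $n\asymp k^2\log p$, this is of order $pk\log\log p$. It is $O(pk)$ exactly when $\ell_0=\Omega(\log k)$.

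For (iii), we have $\ell_0\asymp\ell_1\asymp\log p$, so $\Psi\asymp D/\log p$. Finally, $D=\max\{0,\,2\log(1/a)-\log\lambda\}$, which gives $\lambda+D\asymp\lambda+\log(1/a)$. ∎
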